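# Entropy Rate Estimation Without Dependence on the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for estimating the entropy rate of a Markov chain need a sample path whose length grows with the number of states $S$. For reversible chains, Han, Jiao, Lee, Weissman, Wu and Yu [7] identified the sample complexity as $S^2/\ln S$. We ask whether any dependence on $S$ is needed when each state has at most $d$ successors. The answer is decided by reversibility. With a constant spectral gap, $d\ge14$ and no bound on $S$, the minimax error from $n$ observations is

- $\Theta(\ln d)$ for general chains, so no sample size suffices;
- $\Theta(d/\ln n)$ for reversible chains, when $d\lesssim\ln n$;
- $\Theta(d/\ln^2 n)$ for symmetric chains, when $d\lesssim\ln^2 n$.

In the last two cases, a spectral gap $\gamma$ adds $\Theta(\ln d/\sqrt{n\gamma})$ to the error. The optimal estimators need no knowledge of $S$, $d$ or $\gamma$, and use only the times at which the path retraces its last step.

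## 1 Introduction

Let $X_0,X_1,\dots$ be a stationary Markov chain with transition matrix $T$ and stationary law $\pi$. Its *entropy rate*
$$\bar H=\sum_{i,j}\pi_iT_{ij}\ln\frac1{T_{ij}}$$
is the smallest logarithmic loss per step with which the chain can be predicted. We study how well it can be estimated from $X_0,\dots,X_n$.

For independent samples on $S$ symbols the sample complexity is $S/\ln S$ [15], and polynomial approximation gives the minimax rate [8, 16]. For Markov chains, Kamath and Verdú [10] analyzed the plug-in estimator. Han et al. [7] then showed that the optimal error for reversible chains is $S^2/(n\ln S)$ under mild mixing conditions. Their estimator works row by row, and their upper bound uses reversibility only through a concentration inequality.

Many chains with a huge state space are sparse. Sparsity lets one learn $T$ from a number of steps nearly linear in the number of transitions [17], but this still grows with $S$. We consider the regime in which the path sees a vanishing fraction of the states, typically only a few times each. No row of $T$ can then be estimated. *Can the entropy rate still be estimated, and does reversibility matter?* Our findings are as follows.

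- For reversible chains, the error can be made independent of $S$. Without reversibility, no estimator beats a constant guess by more than a constant factor.
- We determine the sample complexity for accuracy $\epsilon$. For a constant gap it is $e^{\Theta(d/\epsilon)}$ for reversible chains and $e^{\Theta(\sqrt{d/\epsilon})}$ for symmetric ones. The cost of slow mixing is additive.
- To separate the two classes, we build reversible chains with dead ends that imitate the rest of the graph. Two such ensembles are indistinguishable once their *odd* moments agree.

The closest guarantee free of $S$ that we know concerns a different quantity. Cohen-Steiner et al. [2] approximate the spectral distribution of a graph with $e^{O(1/\epsilon)}$ random walk steps, and exponential lower bounds for that problem appear in [9, 13]. Recovering moments of transition probabilities from repeated visits goes back to Adelman and Enriquez [1] for i.i.d. random environments; see also [3]. The products $T_{ij}T_{ji}$ are used for moment estimation in reinforced walks in [4]. We take the general scheme of polynomial approximation and moment matching from [8, 16].

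Section 2 defines the model and the estimators, and Section 3 states the results. Section 4 outlines the arguments, and Section 5 treats chains of unbounded degree. Full proofs are in the appendices.

## 2 Preliminaries

Chains are irreducible and stationary, and their state space is an unknown subset of $[S]$. A chain is *reversible* if $\pi_iT_{ij}=\pi_jT_{ji}$ and *symmetric* if $T_{ij}=T_{ji}$. Let $\gamma^*(T)$ be one minus the operator norm of $T$ on the mean-zero functions in $L^2(\pi)$. For reversible chains this is the absolute spectral gap.

Let $\mathcal M(S,d,\gamma)$ be the class of chains with $\gamma^*(T)\ge\gamma$ and at most $d$ nonzero entries per row. Its minimax risk is
$$R=\inf_{\hat H}\ \sup_{T\in\mathcal M(S,d,\gamma)}\mathbb E\,|\hat H(X_0,\dots,X_n)-\bar H|.$$
Write $R_{\rm rev}$ and $R_{\rm sym}$ for the risks over the reversible and symmetric members. Thus $R_{\rm sym}\le R_{\rm rev}\le R\le\ln d$. The constants $c,C>0$, and those implicit in $\lesssim$ and $O(\cdot)$, are universal.

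To define the estimators, let $L=\lceil\frac18\ln n\rceil$. Let $K$ be the Fejér polynomial, given by $K(\sin^2\vartheta)=\sin^2(L\vartheta)/(L\sin\vartheta)^2$, and put
$$q(z)=\int_z^1\frac{1-K(t)}t\,dt=\sum_{k=0}^{L-1}q_kz^k.$$
The empirical frequency of $k$ consecutive backtracks is
$$\hat b_k=\frac1{n-2L}\sum_{t=0}^{n-2L-1}\mathbf 1\{X_s=X_{s+2}\text{ for all }t\le s<t+k\}.$$
Our two estimators are
$$\hat H_{\rm rev}=\frac12\sum_kq_k\hat b_{2k},\qquad \hat H_{\rm sym}=\sum_kq_k\hat b_k.$$

## 3 Main results

We begin with upper bounds that hold for every $S$.

**Theorem 1.** *Let $n\ge4$, $d\ge2$ and $T\in\mathcal M(S,d,\gamma)$. If $T$ is reversible, then*
$$\mathbb E|\hat H_{\rm rev}-\bar H|\lesssim\ln\Big(1+\frac d{\ln n}\Big)+\frac{\ln d}{\sqrt{n\gamma}}.$$
*If $T$ is symmetric, then*
$$\mathbb E|\hat H_{\rm sym}-\bar H|\lesssim\ln\Big(1+\frac d{\ln^2 n}\Big)+\frac{\ln d}{\sqrt{n\gamma}}.$$

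The lower bounds hold under the following conditions, where $n_0$ and $C_0$ are universal:
$$n\ge n_0,\qquad d\ge14,\qquad 0<\gamma\le\tfrac18,\qquad S\ge n^{C_0\ln^2d}.\tag{1}$$
For fixed $d$, the hard instances therefore have polynomially many states. The first lower bound shows that reversibility cannot be dropped.

**Theorem 2.** *Under (1), $R\gtrsim\ln d$, even for doubly stochastic chains.*

The next two show that both estimators are optimal whenever the first term of their bound is $O(1)$.

**Theorem 3.** *Under (1),* $\displaystyle R_{\rm sym}\gtrsim\min\Big\{1,\frac d{\ln^2n}\Big\}+\frac{\ln d}{\sqrt{1+n\gamma}}$.

**Theorem 4.** *Under (1),* $\displaystyle R_{\rm rev}\gtrsim\min\Big\{1,\frac d{\ln n}\Big\}+\frac{\ln d}{\sqrt{1+n\gamma}}$.

Solving for $n$ gives the following summary.

**Corollary 1.** *Let $d\ge14$ and $\gamma\le1/8$, and let $\epsilon$ be below a universal constant. The least $n$ that gives risk at most $\epsilon$ for all $S$ is*

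- $e^{\Theta(\sqrt{d/\epsilon})}+\Theta\big(\frac{\ln^2d}{\gamma\epsilon^2}\big)$ *for symmetric chains;*
- $e^{\Theta(d/\epsilon)}+\Theta\big(\frac{\ln^2d}{\gamma\epsilon^2}\big)$ *for reversible chains;*
- *infinite for general chains.*

We do not determine the risk for values of $S$ between the dense regime of [7] and (1).

## 4 Sketch of the proof

### 4.1 Proof of Theorem 1

Put $Y_{ij}=\sqrt{T_{ij}T_{ji}}$ and $Y=Y_{X_0X_1}$. In a reversible chain the pair $(X_0,X_1)$ is exchangeable, so
$$\bar H=\mathbb E\ln(1/Y).$$
Moreover, $\hat b_{2k}$ is unbiased for $\mathbb EY^{2k}$, however large the state space is. In a symmetric chain, $\hat b_k$ is unbiased for $\mathbb EY^k$. Since $q(z)$ approximates $\ln(1/z)$, we obtain the following bound, which implies Theorem 1.

**Theorem 5.** *For $n\ge4$ and any reversible chain on a countable state space with $\mathbb E\ln^2Y<\infty$,*
$$\mathbb E|\hat H_{\rm rev}-\bar H|\le2\,\mathbb E\ln\Big(1+\frac1{LY}\Big)+C\sqrt{\frac{\mathbb E\ln^2Y}{n\gamma^*(T)}}+Cn^{-1/4}.$$
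*For symmetric chains, $\hat H_{\rm sym}$ satisfies this bound with $L^2$ in place of $L$.*

### 4.2 Proofs of Theorems 2 and 3

Without reversibility, the path may never repeat a state, and randomly chosen labels then carry no information. For Theorem 3, we attach an unknown distribution to each vertex of a large expander. The walk samples each one $O(\ln n)$ times, so it suffices to match $O(\ln n)$ moments.

### 4.3 Proof of Theorem 4

A path of a reversible chain has probability $\sqrt{\pi_{x_0}\pi_{x_n}}\prod_tY_{x_tx_{t+1}}$. Suppose its edges form a tree. Those on the route between its endpoints are crossed an odd number of times, and the others an even number of times.

We make these two sets of edges come from different populations. Each low-weight edge is either a real passage or the entrance to a dead end that copies the surroundings of a real passage. Even crossings see all edges, whose weights have the same law under both hypotheses. Odd crossings see only the passages, for which we need to match only odd moments. Matching $M$ odd moments leaves a discrepancy of order $1/M$ in $u\ln u$, whereas matching all moments leaves $1/M^2$.

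## 5 Application: chains of unbounded degree

For consistency, a moment condition can replace sparsity.

**Corollary 2.** *Suppose a reversible chain on a countable state space has $\gamma^*(T)\ge\gamma$ and $\mathbb E\ln^2T_{X_0X_1}\le\sigma^2$. Then for $n\ge n_0$,*
$$\mathbb E|\hat H_{\rm rev}-\bar H|\lesssim\frac{1+\sigma^2}{\ln\ln n}+\frac\sigma{\sqrt{n\gamma}}.$$

*Proof.* Convexity gives $\mathbb E\ln^2Y\le\sigma^2$. For $L\ge4$, splitting at $Y=L^{-1/2}$ gives $\ln(1+\frac1{LY})\le L^{-1/2}+4\ln^2Y/\ln L$. Apply Theorem 5. ∎

The chains in the proof of Theorem 2 have $\sigma\le\ln d$, so reversibility is needed here too.

## Appendix A. Proof of Theorem 1

*Proof of Theorem 5.* On $(0,1]$ we have $0\le K(t)\le\min\{1,1/(L^2t)\}\le2/(1+L^2t)$. Hence $q\ge0$ and
$$0\le\ln\frac1z-q(z)=\int_z^1\frac{K(t)}t\,dt\le2\ln\Big(1+\frac1{L^2z}\Big).\tag{2}$$
Also $K(z)=(1-P(z))/(2L^2z)$, where $P$ is the degree-$L$ Chebyshev polynomial evaluated at $1-2z$. The coefficients of $P$ alternate in sign, so their moduli sum to $P(-1)\le6^L$. Consequently $\sum_k|q_k|\le6^L$.

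Each estimator is an average of $n-2L\ge n/2$ variables $F_t$, where $F_t$ depends on $X_t,\dots,X_{t+2L}$ and $|F_t|\le6^L$. After a step from $i$ to $j$, the probability of $2k$ backtracks is $Y_{ij}^{2k}$. In the symmetric case the probability of $k$ backtracks is $Y_{ij}^k$. Thus $\mathbb E[F_t\mid X_0,\dots,X_t]=f(X_t)$, where respectively
$$f(i)=\tfrac12\sum_jT_{ij}\,q(Y_{ij}^2)\qquad\text{or}\qquad f(i)=\sum_jT_{ij}\,q(Y_{ij}).$$

By (2) and $\ln(1+x^2)\le2\ln(1+x)$, the bias is at most the first term of the claimed bound. Next, $\mathbb Ef(X_0)^2\le\mathbb E\ln^2Y$, and the correlations of $f(X_t)$ at lag $s$ are at most $(1-\gamma^*)^s$. This gives the second term.

Finally, the centered variables $F_t-f(X_t)$ are uncorrelated at lags of $2L$ or more, regardless of mixing. Their average has second moment at most $8L\cdot36^L/n\lesssim n^{-1/2}$. ∎

To deduce Theorem 1, note that $\pi_iT_{ij}=\sqrt{\pi_i\pi_j}\,Y_{ij}$. Therefore
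$$\mathbb E[1/Y]=\sum_{i,j:\,T_{ij}>0}\sqrt{\pi_i\pi_j}\le d.$$
The function $\ln^2$ is concave on $[e,\infty)$, so $\mathbb E\ln^2Y\le\mathbb E\ln^2(e/Y)\le\ln^2(ed)$. Jensen's inequality bounds the bias by $2\ln(1+d/L)$ or $2\ln(1+d/L^2)$, and either bound absorbs $n^{-1/4}$. ∎

## Appendix B. Proof of Theorem 2

All lower bounds use Lemmas 4–6 of Appendix E. To *relabel* a chain is to map its states into $[S]$ by a uniformly random injection. The observed path then depends on the original one only through its *pattern* $\{(s,t):X_s=X_t\}$.

Take $(V,W)$ from Lemma 5 with $|V|\asymp n^5$. Let $J_m$ be the $m\times m$ matrix with entries $1/m$, and let $\Pi$ be a uniformly random permutation of $V\times[m]$. The matrix $T=(W\otimes J_m)\Pi$ is doubly stochastic. It has $6m$ successors per state, $\gamma^*\ge1/4$ and $\bar H=\ln(6m)$.

Generate a step by drawing $X'_t$ from row $X_t$ of $W\otimes J_m$ and setting $X_{t+1}=\Pi(X_t')$. Reveal $\Pi$ only as needed. While $X'_0,\dots,X'_t$ are distinct, $X_{t+1}$ is uniform on the states other than $X_1,\dots,X_t$. By double stochasticity, each of $X_{t+1}$ and $X'_{t+1}$ then takes any given value with probability at most $1/(|V|-n)$.

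So $X_0,\dots,X_n$ are distinct with probability $1-O(n^{-3})$. Relabel, and apply Lemma 4 to the choices $m=1$ and $m=\lfloor d/6\rfloor$. ∎

## Appendix C. Proof of Theorem 3

From now on, $\ell=\lceil40\ln n\rceil$. A sequence is *good* if any two equal entries are fewer than $\ell$ positions apart. Each value occurs at most $\ell$ times in a good sequence.

Take $(V,W)$ as in Appendix B. Let $\beta\le1/2$, let $m=2^k\le d/7$, and give each $v\in V$ a distribution $p_v$ on $\mathbb Z_2^k$. Define
$$T_{(v,a),(v',a')}=\beta W_{vv'}/m+(1-\beta)\mathbf 1\{v=v'\}\,p_v(a+a').$$
This chain is symmetric and has at most $7m$ successors per state. Its norm is at most $1-\beta/4$ on mean-zero functions of $v$, and at most $1-\beta$ on functions that average to zero over $a$. Hence $\gamma^*\ge\beta/4$. With $h$ the binary entropy,
$$\bar H=h(\beta)+\beta\ln(6m)+\frac{1-\beta}{|V|}\sum_vH(p_v).$$

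**First term.** Take $\beta=1/2$, and let $m$ be the largest power of two not exceeding $\min\{d/7,\ell^2\}$. Apply Lemma 6 with $M=\ell$. Under hypothesis $\pm$, let $U=r^2/\ell^2$ with probability $c\max\{\pm a_r,0\}/r^2$ for $r\in\mathcal N$, and let $U=0$ otherwise.

By that lemma, the two laws share their first $\ell$ moments, with $\mathbb EU\lesssim\ell^{-2}$ and $\mathbb EU^2\lesssim\ell^{-4}$. Their means of $U\ln(1/U)$ differ by at least $c\ell^{-2}$. Since $|h(U)-U\ln(1/U)-U|\le U^2$, so do their means of $h(U)$, with a smaller $c$.

Enumerate $\mathbb Z_2^k$ as $[m]$. Build the $p_v$ independently by stick-breaking from independent copies of $U$:
$$p_v(i)=U_{v,i}\prod_{j<i}(1-U_{v,j})\quad(i<m),$$
with the remaining mass on $m$. Then $\mathbb EH(p_v)=\mathbb Eh(U)\sum_{i<m}(1-\mathbb EU)^{i-1}$. As $m\le\ell^2$, the prior means of $\bar H$ differ by at least $cm/\ell^2$.

The first coordinate of the chain satisfies $\mathbb P(v_s=v_t)\le1/|V|+(7/8)^{|t-s|}$, so it is good with probability $1-O(n^{-3})$. For a path with good first coordinate, the likelihood has degree at most $\ell$ in each $U_{v,i}$. Such a path has the same probability under both priors. Lemma 4 gives $R_{\rm sym}\gtrsim m/\ell^2$.

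**Second term.** Take $\beta=4\gamma$, and let $m$ be the largest power of two not exceeding $d/7$. Put $\delta=c/\sqrt{1+n\gamma}$. Independently make each $p_v$ uniform with probability $\frac12\pm\delta$, and a point mass at zero otherwise.

Reveal the first coordinate of the path and every $p_v$ that it visits. The law of this coordinate does not depend on the hypothesis, and it visits at most $1+n\beta$ vertices on average. The Kullback–Leibler divergence is thus at most $C\delta^2(1+n\beta)$. For small $c$, the total variation distance is at most $1/2$.

The prior means of $\bar H$ differ by at least $\delta\ln m$, and its prior standard deviations are at most $\ln m/\sqrt{|V|}$. Le Cam's two-point bound gives
$$2R_{\rm sym}\ge\tfrac12\delta\ln m-2\ln m/\sqrt{|V|}\gtrsim\delta\ln d.\qquad∎$$

## Appendix D. Proof of Theorem 4

The second term follows from Theorem 3. For the first, fix a large integer constant $C_1\ge5$ and put
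$$m=\min\{d-6,\ell\},\quad D=m+6,\quad M=C_1\ell,\quad g=10\ell\lceil\ln D\rceil,\quad\eta=\tfrac1{140}.$$
We show that $R_{\rm rev}\gtrsim m/M$.

**The graph.** Take the graph of Lemma 5 with $D^{2g}\le|V|\le CD^{2g}$, and call its edges *strong*. Its girth exceeds $g$. Add *weak* edges greedily, in the manner of [5]: join two vertices whenever they are at distance at least $g$ and both have fewer than $m$ weak edges.

The final graph $G$ has girth greater than $g$ and degrees at most $D$. The vertices with fewer than $m$ weak edges lie in one ball of radius $g$. Hence there are at least $m|V|/4$ weak edges.

**The weights.** Take $\mathcal N$ and $a_r$ from Lemma 6. Draw $r\in\mathcal N$ with probability proportional to $r^{-15}$, and set $u=r/(2M)\in[\frac1{4M},\frac12]$. Under hypothesis $\pm$, draw $\theta\in\{0,1\}$ with
$$\mathbb P_\pm(\theta=1\mid r)=\tfrac12\pm c_1a_rr^{14}\in[\tfrac14,\tfrac34].$$
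The law of $u$ does not depend on the hypothesis. It satisfies $\mathbb E(Mu)^{12}\le C$ and $\mathbb P(u=\frac1{4M})\ge c$. For some $c_2\asymp1$ and every function $F$,
$$\mathbb E_+[\theta uF(u)]-\mathbb E_-[\theta uF(u)]=\frac{c_2}M\sum_ra_rF\Big(\frac r{2M}\Big).\tag{3}$$

The *environment* consists of an independent copy $(u_e,\theta_e)$ for each weak edge $e$. Strong edges get weight $A_e=1/6$. Weak edges get
$$A_e=\eta\,u_e\prod_{f\sim e}(1-u_f^2),$$
where $f$ ranges over the other weak edges that meet $e$. At every vertex $v$,
$$\sum_{\text{weak }e\ni v}A_e^2\le\eta^2\sum_{\text{weak }e\ni v}u_e^2\prod_{\text{weak }f\ni v,\ f\ne e}(1-u_f^2)\le\eta^2,\tag{4}$$
because the last sum is the probability that exactly one of several independent events occurs.

**The dead ends.** Call a weak edge *cut* if $\theta_e=0$. The state graph consists of $G$ without its cut edges, together with one extra state for each non-backtracking walk in $G$ of length $1,\dots,\ell$ whose first edge is cut. Each such walk is joined to the walk obtained by deleting its last step, where a walk of length zero is a vertex of $V$. This is a truncated cover of $G$ with pendant trees, of the kind familiar from cogrowth [6].

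Project each state to its endpoint in $G$. The projection is injective on the edges at each state, and its fibers have at most $D^{\ell+1}$ states. So there are at most $n^{C_0\ln^2d}$ states, each of degree at most $d$.

**The chain.** Give each edge the weight of its projection. Let $B=B_{\rm s}+B_{\rm w}$ be the resulting symmetric matrix, split into strong and weak parts. Let $\lambda$ be its Perron eigenvalue and $\phi>0$ its unit eigenvector. The Parry-type chain [12]
$$T_{xy}=\frac{B_{xy}\phi_y}{\lambda\phi_x},\qquad\pi_x=\phi_x^2,$$
is reversible. The terms $\ln\phi$ cancel by stationarity, so
$$\bar H=\ln\lambda+\sum_{x,y}\pi_xT_{xy}\ln(1/B_{xy}).\tag{5}$$

**The priors.** Put $\psi=\mathbf 1_V/\sqrt{|V|}$, $Z_N=\psi^\top B^N\psi$ and $z_N^\pm=\mathbb E_\pm Z_N$. Since $B_{\rm s}\psi=\psi$, we have $1\le Z_N\le\lambda^N\le D^N$. The prior $\mu_\pm$ draws the environment from $\mathbb P_\pm$ reweighted by $Z_{4n}/z^\pm_{4n}$, and then relabels the chain. The reweighting will remove $\phi$ and $\lambda$ from the likelihood.

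These priors have the three properties we need.

**Lemma 1 (concentration on the class).** *The event $\mathcal E=\{\|B_{\rm w}\|\le1/20\}$ satisfies $\mathbb P_\pm(\mathcal E^c)\le e^{-n^2}$. On $\mathcal E$ we have $\lambda\le21/20$ and $\langle\phi,\psi\rangle^2\ge1/5$, and all other eigenvalues of $B$ lie in $[-4/5,4/5]$.*

**Lemma 2 (indistinguishability).** *The laws of $(X_0,\dots,X_n)$ under $\mu_+$ and $\mu_-$ are at total variation distance $O(n^{-6})$.*

**Lemma 3 (separation).** $\mathbb E_{\mu_+}\bar H-\mathbb E_{\mu_-}\bar H\gtrsim m/M$.

By Lemma 1, $\gamma^*(T)\ge1/5$ on $\mathcal E$, and $\mu_\pm(\mathcal E^c)\le D^{4n}e^{-n^2}$. Lemma 4 with $h_0=\ln D$ now gives $R_{\rm rev}\gtrsim m/M$. ∎

## Appendix E. Auxiliary lemmas

The first lemma is a simple form of the method of fuzzy hypotheses [14].

**Lemma 4.** *Suppose two priors are supported on chains with $\bar H\le h_0$ and give a class mass at least $1-\delta$. Suppose also that they induce path laws within total variation $\delta$. Then twice the minimax risk of the class is at least the difference of the prior means of $\bar H$, minus $3\delta h_0$.*

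*Proof.* Truncate an estimator to $[0,h_0]$. Its means under the two priors differ by at most $\delta h_0$. Each differs from the corresponding mean of $\bar H$ by at most the worst-case risk plus $\delta h_0$. ∎

**Lemma 5.** *For every $Q\ge1$ there is a simple 6-regular graph with $Q\le|V|\le CQ$ and girth at least $\frac23\log_5|V|$, whose random walk matrix $W$ has norm at most $3/4$ on mean-zero vectors.*

*Proof.* For each prime $\kappa\equiv1\pmod{20}$, [11] gives a non-bipartite 6-regular graph on $\kappa(\kappa^2-1)/2$ vertices. Its girth is at least $2\log_5\kappa$, and its nontrivial eigenvalues have modulus at most $2\sqrt5$. Choose $\kappa$ by the prime number theorem in arithmetic progressions. ∎

**Lemma 6.** *Let $M\ge8$ and $\mathcal N=[M]\cup\{\frac12,\frac32,\dots,\frac{15}2\}$. There are reals $(a_r)_{r\in\mathcal N}$ with*
$$\sum_ra_rr^{2j}=0\quad(0\le j\le M),\qquad\sum_ra_r\ln\frac1r\ge\frac1{14},\qquad|a_r|\le Cr^{-14}.$$

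*Proof.* Define $a_r$ by the partial fraction expansion
$$\prod_{r\in\mathcal N}\frac1{1+t/r^2}=\sum_r\frac{a_r}{t+r^2},\qquad a_r=r^2\prod_{s\ne r}\Big(1-\frac{r^2}{s^2}\Big)^{-1}.$$
Expanding at $t=\infty$ gives the first claim. Since $\sum r^{-2}\le7$, the product is at least $e^{-7t}$. Integrating over $t>0$ gives $\sum_r a_r\ln(1/r^2)\ge1/7$.

For the last claim, let $r$ first be an integer. Then
$$\prod_{s\in[M]\setminus\{r\}}\Big|1-\frac{r^2}{s^2}\Big|=\frac{(M-r)!\,(M+r)!}{2\,M!^2}\ge\frac12,$$
and each of the eight remaining factors has modulus at least $cr^2$. For half-integer $r$, the product over $[M]$ has modulus at least $1/(\pi r)$ by Euler's sine product. The other seven factors are nonzero constants. ∎

## Appendix F. Proofs of main lemmas

### F.1 Proof of Lemma 1

A forest of weak edges has norm at most $2\eta$. Indeed, its matrix is $P+P^\top$, where $P$ holds the parent-to-child entries, and $PP^\top$ is diagonal with entries at most $\eta^2$ by (4). A forest of strong edges embeds in the 6-regular tree, so it has norm at most $2\sqrt5/6<3/4$.

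Call $v\in V$ *heavy* if $\sum_{\text{weak }e\ni v}u_e>1$. For large $C_1$ this sum has mean at most $1/2$. The Marcinkiewicz–Zygmund inequality for the twelfth moment then gives
$$\mathbb P(v\text{ is heavy})\le Cm^6M^{-12}\le(4m)^{-6}.$$

Let $G'$ consist of the weak edges of $G$ with a heavy endpoint. Suppose $G'$ has a subgraph of minimum degree at least three. By the girth bound, $G'$ then contains a complete binary tree of depth $g/2-1$ that is induced in $G$. This tree has $t=2^{g/2}-2\ge n^{100}$ edges, each with a heavy endpoint. So it has at least $t/3$ heavy vertices, and at least $t/6$ of them are pairwise nonadjacent.

Nonadjacent vertices are heavy independently. A union bound over trees and vertex subsets bounds the probability of this case by
$$|V|\,m^t\,2^{t+1}(4m)^{-t}\le e^{-n^2}.$$

Otherwise $G'$ is 2-degenerate, and hence a union of two forests. The weak edges of the pendant trees form a third forest. All remaining weak edges have no heavy endpoint, so their matrix has row sums at most $\eta$. Thus $\|B_{\rm w}\|\le7\eta=1/20$.

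The matrix $B_{\rm s}$ is the direct sum of $W$ and the matrix of a forest. On $\mathcal E$ we therefore have $\|B-\psi\psi^\top\|\le4/5$ and $\lambda\le21/20$. Weyl's inequality bounds the other eigenvalues, and $1\le\lambda\le\langle\phi,\psi\rangle^2+4/5$. ∎

### F.2 Proof of Lemma 2

For even $N\in[3n,4n]$, define a joint law of the environment and a path in the state graph by
$$\mathbb Q^\pm_N(\text{env},x_0,\dots,x_N)=\frac{\mathbb P_\pm(\text{env})}{z_N^\pm}\,\psi_{x_0}\Big(\prod_{t<N}B_{x_tx_{t+1}}\Big)\psi_{x_N}.$$
Let $\omega$ be the projection of the path to $G$. For $N=4n$, the environment has the law used in $\mu_\pm$. For every such $N$, the event $\mathcal E^c$ has probability at most $D^{4n}e^{-n^2}$.

*Step 1: the middle of the path is stationary.* Fix an environment in $\mathcal E$ and put $\alpha=\langle\phi,\psi\rangle$. By Lemma 1,
$$Z_N=\alpha^2\lambda^N\big(1+O((4/5)^N)\big),\qquad B^n\psi=\alpha\lambda^n(\phi+\xi),\quad\|\xi\|\lesssim(4/5)^n.\tag{6}$$
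For $N=4n$, the segment $(x_n,\dots,x_{3n})$ has law proportional to
$$(\phi+\xi)_{x_n}\Big(\prod_{t=n}^{3n-1}\frac{B_{x_tx_{t+1}}}\lambda\Big)(\phi+\xi)_{x_{3n}}.$$
Setting $\xi=0$ gives the law of the stationary chain. Since $\|B/\lambda\|=1$, the two laws are within $O((4/5)^n)$ in total variation.

*Step 2: $\omega$ is good with probability $1-O(n^{-6})$.* Closed walks of length $t\le g$ from a given state stay in a tree, whose norm is at most $3/4+2\eta$. Hence
$$(B^t)_{xx}\le(4/5)^t\qquad(t\le g).\tag{7}$$
For $t\ge\ell$, let $\Lambda_t$ be $B^t$ with the entries between different fibers set to zero. We claim that $\|\Lambda_t\|\le\lambda^t(4/5)^\ell$.

If $t\le g$, a closed walk of length $t$ in $G$ reduces to a point by deleting backtracks, so its lifts are closed. Then $\Lambda_t$ is diagonal, and (7) applies. If $t>g$, Cauchy–Schwarz and (7) bound each entry of $B^t$ by $\lambda^{t-g}(4/5)^g$. The claim follows because $D^{\ell+1}(4/5)^g\le(4/5)^\ell$.

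Given an environment in $\mathcal E$, the probability that $\omega_s=\omega_{s+t}$ is therefore
$$\frac{\langle B^s\psi,\Lambda_tB^{N-s-t}\psi\rangle}{Z_N}\le5(4/5)^\ell\le5n^{-8}.$$
Sum over $s$ and $t$.

*Step 3: the likelihood of a good walk factorizes.* Let $\omega$ be a good walk in $G$. Its edges form a tree, since a new edge leading to an old vertex would close a cycle of length less than $\ell$. Let $k_e$ be the number of crossings of $e$. It is odd exactly on the tree path from $\omega_0$ to $\omega_N$.

There is at most one lift of $\omega$ starting in $V$. Its state at time $t$ is read off from the tree path from $\omega_0$ to $\omega_t$. If that path has no cut edge, the state is $\omega_t$. Otherwise it is the part of that path beginning with its first cut edge.

So the lift can end in $V$ only if no edge with odd $k_e$ is cut. Conversely, in that case each excursion across a cut edge returns in fewer than $\ell$ steps, so the lift exists and ends in $V$. It has the same pattern as $\omega$.

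Put $j_e=\sum_{f\sim e}k_f$. We have shown that
$$\mathbb Q_N^\pm(\text{env},\omega)=\frac{c_\omega}{z_N^\pm}\,\mathbb P_\pm(\text{env})\prod_{e\text{ weak}}w_e,\qquad w_e=u_e^{k_e}(1-u_e^2)^{j_e}\,\theta_e^{\,k_e\bmod2},\tag{8}$$
where $c_\omega$ depends only on $\omega$ and $0^0=1$. Goodness gives $k_e+j_e\le4\ell$. It follows that
$$\mathbb E_+[w_eu_e^{2i}]=\mathbb E_-[w_eu_e^{2i}]\qquad(0\le i\le\ell).\tag{9}$$
For even $k_e$, this holds because $u_e$ has the same law under both hypotheses. For odd $k_e$, it follows from (3) and Lemma 6, since the degree is at most $10\ell\le2M$.

Thus $z_N^+\mathbb Q^+_N(\omega)=z_N^-\mathbb Q^-_N(\omega)$ for every good $\omega$. By Step 2,
$$z_N^+/z_N^-=1+O(n^{-6}),\tag{10}$$
and the two laws of $\omega$ are within $O(n^{-6})$. By Step 1, so are the two laws of the pattern of the stationary chain. ∎

### F.3 Proof of Lemma 3

Take $N=4n$ and write $\mathbb E^\pm$ for expectation under $\mathbb Q^\pm_N$. Let $e=\{\omega_{2n},\omega_{2n+1}\}$. All weights satisfy $0\le\ln(1/A_f)\le CM$, so (5) and Step 1 of F.2 give
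$$\mathbb E_{\mu_\pm}\bar H=\mathbb E^\pm\ln\lambda+\mathbb E^\pm\ln(1/A_e)+O(1/n).$$

*Step 1: the terms $\ln\lambda$ agree.* For $0\le i\le n/2$, (6) gives $\mathbb E^\pm\lambda^{-2i}=z^\pm_{N-2i}/z^\pm_N+O(n^{-6})$. By (10), these moments agree up to $O(n^{-6})$. Truncate the series
$$\ln\lambda=\sum_{i\ge1}\frac{(1-\lambda^{-2})^i}{2i}$$
after $\lceil\log_2n\rceil$ terms. On $\mathcal E$ the error is $O(1/n)$, because $1-\lambda^{-2}<1/10$. The truncation is a polynomial in $\lambda^{-2}$ whose coefficients have absolute sum $O(n)$. Hence $\mathbb E^+\ln\lambda-\mathbb E^-\ln\lambda=O(1/n)$.

*Step 2: edges crossed once create a gap.* Condition on a good $\omega$. By (8), the pairs $(u_f,\theta_f)$ are independent, with laws reweighted by $w_f$. A strong edge $e$ contributes equally under both hypotheses. For weak $e$,
$$\ln(1/A_e)=\ln(1/\eta)+\ln(1/u_e)-\sum_{f\sim e}\ln(1-u_f^2).$$
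By (9) and Taylor expansion, the conditional means of the last sum differ by $O(m4^{-\ell})$. Those of $\ln(1/u_e)$ always differ by at most $\ln(2M)$.

If $k_e=1$, then (3) and Lemma 6 show that the difference for $\ln(1/u_e)$ equals
$$\frac{c_2}{M\,\mathbb E_+w_e}\sum_ra_r\Big(1-\frac{r^2}{4M^2}\Big)^{j_e}\ln\frac1r\ \ge\ \frac{c_2}{M\,\mathbb Eu}\Big(\frac1{14}-\frac{C\ell}{M^2}\Big)\ \ge\ c.$$
Let $p_1$ be the $\mathbb Q_N^+$-probability that $\omega$ is good, $e$ is weak and $k_e=1$. Define $p_2$ in the same way with $k_e\ge2$. Then
$$\mathbb E_{\mu_+}\bar H-\mathbb E_{\mu_-}\bar H\ge cp_1-p_2\ln(2M)-O(1/n).\tag{11}$$

*Step 3: $p_1+p_2\gtrsim m/M$.* Since $\|B_{\rm s}\|=1$, a stationary step is weak with probability
$$\phi^\top B_{\rm w}\phi/\lambda\ge(\lambda-1)/\lambda.$$
On $\mathcal E$ this is at least $\frac12\ln\lambda$. As $N$ is even, $\lambda^N\ge Z_N\ge(\psi^\top B\psi)^N$. Jensen's inequality therefore gives
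$$\mathbb E^+\ln\lambda\ge\frac{\mathbb E_+[Z_N\ln Z_N]}{Nz_N^+}\ge\frac{\ln z_N^+}N\ge\ln\mathbb E_+[\psi^\top B\psi].$$
Here $\psi^\top B\psi=1+\frac2{|V|}\sum_{f\text{ weak}}\theta_fA_f$. There are at least $m|V|/4$ terms, each with mean at least $\frac\eta{16M}(1-2m\mathbb Eu^2)\gtrsim1/M$. This proves the claim.

*Step 4: $p_2\lesssim mM^{-3/2}$.* For good $\omega$, all crossings of $e$ occur within $\ell$ steps of time $2n$. Up to an error $O(n^{-6})$, we may therefore count crossings of $\{X_0,X_1\}$ in a stationary segment $X_{-\ell},\dots,X_\ell$. By the girth bound, these crossings alternate in direction.

Given $(X_0,X_1)=(x,y)$, the future and the reversed past are independent copies of the chain, started at $y$ and $x$. By (7), $\sum_{t\le\ell}(T^t)_{xx}\le5$ for every $x$. So for a weak edge, conditionally on the environment and on $(x,y)$,
$$\mathbb P(k_e\ge2)\le5(T_{xy}+T_{yx}),\qquad\mathbb P(k_e\ge3)\le75\,T_{xy}T_{yx}\le\tfrac12,\tag{12}$$
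where we used $T_{xy}T_{yx}\le B_{xy}^2\le\eta^2u_e^2$.

Put $\tau=M^{-3/4}$. By the first bound in (12) and reversibility, weak edges with $u_e\le\tau$ contribute to $p_2$ at most
$$10\sum\pi_xT_{xy}T_{yx}\le10m\tau^2,$$
where the sum runs over those edges.

By the second bound in (12), weak edges with $u_e>\tau$ contribute at most twice the probability that $u_e>\tau$ and $k_e\le2$. Given a good $\omega$ with $e$ weak and $k_e=k\in\{1,2\}$, (8) bounds the probability of $u_e>\tau$ by
$$\frac{\mathbb E[u^k\mathbf 1\{u>\tau\}]}{\mathbb E_+w_e}\lesssim\frac{\mathbb E(Mu)^{12}}{(M\tau)^{10}}\lesssim M^{-5/2}.$$
Here $\mathbb E_+w_e\gtrsim M^{-k}$ because of the atom at $u=\frac1{4M}$. This proves the claim.

Substituting Steps 3 and 4 into (11) gives a gap of at least $cm/M-CmM^{-3/2}\ln(2M)-O(1/n)$, which is $\gtrsim m/M$ for $n\ge n_0$. ∎
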